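# The price of linearity in adversarially robust Gaussian classification

Claude

*Autonomous unpublished manuscript*

## Abstract

For spherical Gaussian classes, the Bayes classifier is linear: it picks the largest of $k$ affine scores. Dobriban, Hassani, Hong and Robey showed that for two classes with any imbalance, a linear classifier is also optimal against an $\ell_2$ adversary. We determine how much of this remains true for $k$ classes in arbitrary position. In the worst case, linear classifiers lose a factor $(\ln k)^{1/4+o(1)}$ in the perturbation radius. For the lower bound, we construct Gaussian classes for which a nonlinear classifier has vanishing robust error on every class. Every linear classifier has robust error at least $1/2-o(1)$ on some class, even against an adversary that is weaker by this factor. For the upper bound, we show that reweighting the classes in the Bayes classifier always suffices, up to a constant factor in each class's error. For the robust risk of balanced classes, the loss is only a constant.

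## 1 Introduction

Adversarial robustness may call for more complex classifiers than standard accuracy does [9, 13]. Gaussian mixtures are a natural place to test this idea. When the classes share a spherical covariance, a linear classifier minimizes the standard risk, whatever the number of classes, their means and their proportions. Any advantage of a nonlinear classifier must therefore come from the adversary.

Dobriban, Hassani, Hong and Robey [8] proved that two Gaussian classes allow no such advantage under $\ell_2$ perturbations. Every classifier is matched, on both classes at once, by a linear one [8, Lemma 4.2]. The optimal robust classifier is the Bayes classifier for amplified class proportions [8, Theorem 4.1]. For three collinear classes, they obtained class-by-class domination of a large family of classifiers. They also showed by example that their linear interval classifiers cannot dominate every classifier exactly [8, Lemma 5.5 and Example 5.6].

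That example leaves the size of the failure open. Can a linear classifier always come close to any given classifier, on every class? Does it suffice to change the class proportions? Does imbalance matter?

To make these questions precise, let $\mathcal M_i(\hat y,\varepsilon)$ be the probability that a sample of class $i$ can be made misclassified by a perturbation of norm at most $\varepsilon$. Let $D(k)$ be the infimum of all $D$ with the following property. In every spherical Gaussian model with at most $k$ classes, for every classifier $\hat y$ and every $\varepsilon>0$, some linear classifier $\tilde y$ satisfies
$$
\mathcal M_i(\tilde y,\varepsilon/D)\le 20\,\mathcal M_i(\hat y,\varepsilon)\qquad\text{for all classes } i .
$$
Since [8] gives $D(2)\le1$, one might expect $D(k)$ to be bounded. We prove that, for all large $k$,
$$
\frac{(\ln k)^{1/4}}{(\ln\ln k)^{22}}\;\le\; D(k)\;\le\; 21(\ln k)^{1/4}. \tag{1}
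$$
Both bounds remain valid if 20 is replaced by a larger constant, or if the class-wise errors are replaced by the robust risk.

**Contributions.**

1. We prove a *lower bound for all linear classifiers*, with arbitrary weight vectors and biases (Theorem 4.1). The classes are the vertices of a tree. The proof turns a statistical detection threshold into an infeasible system of inequalities on the scores.
2. We prove an *upper bound with the same exponent* (Theorem 5.1). It holds in every dimension and at every radius, and it is attained by a Bayes classifier for modified class proportions.
3. We identify *what causes the loss* (Proposition 5.3). For the robust risk, the loss is bounded if the classes are balanced. It is also bounded if each pair of classes may have its own hyperplane.

Sections 2 and 3 cover earlier work and notation. Section 4 proves the lower bound, and Section 5 proves the upper bounds.

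## 2 Related work

**Optimal robust classifiers for Gaussian data.** For two balanced Gaussian classes, linear classifiers were shown to be optimal in [2, 5, 14]. These works use translations of the classes, and Lemma 5.2 is a multi-class version of that idea. The closest work to ours is [8], from which we take the question of class-by-class domination. We also follow [8] in combining Gaussian isoperimetry with the Neyman–Pearson lemma.

**General distributions.** The optimal multi-class robust risk has been described through multimarginal optimal transport [10] and conflict hypergraphs [4]. For two classes, [12] gives sharp bounds on the distance between the optimal robust classifier and the Bayes classifier. These results do not bound the cost of restricting to linear classifiers. We know of no earlier result showing that $D(k)$ is unbounded, or giving the upper bound in (1).

**Robustness and model complexity.** The papers [9, 13] give binary problems in which linear classifiers are accurate but nonlinear classifiers are much more robust. By [8], two spherical Gaussians admit no such example for $\ell_2$ perturbations. For general multi-class distributions, [6] shows that one hyperplane per pair is more expressive than one affine score per class. For Gaussian classes this difference does not affect the optimal standard risk, and we show that it does affect robustness.

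**Sources of the techniques.** Our construction builds on the problem of detecting a path of elevated means in a tree, studied in [1]. The detection threshold and the second-moment method in Lemma 4.3 come from that line of work. The constraint (5) is familiar from the generalized random energy model [7]. Summing score inequalities around a cycle is the idea behind cyclic monotonicity [16]. The counting step in Lemma 5.2 is Rankin's packing argument [15].

## 3 Notations and preliminaries

We consider $k\ge2$ classes with distinct means $\mu_i\in\mathbb R^p$ and proportions $\pi_i>0$:
$$
x\mid y=i\;\sim\;P_i=\mathcal N(\mu_i,I_p),\qquad \Pr(y=i)=\pi_i . \tag{2}
$$
The density of $P_i$ is $p_i$. We write $\|\cdot\|$ for the Euclidean norm and $B_\varepsilon$ for its closed ball of radius $\varepsilon$ about the origin. For a Borel classifier $\hat y$, define
$$
A_i(\hat y,\varepsilon)=\{x:\hat y\equiv i\text{ on }x+B_\varepsilon\},\qquad
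\mathcal M_i(\hat y,\varepsilon)=1-P_i\{A_i(\hat y,\varepsilon)\}.
$$
These sets are Lebesgue measurable. Points in two different such sets are more than $2\varepsilon$ apart, since otherwise their midpoint would have two labels. The robust risk is $R(\hat y,\varepsilon)=\sum_i\pi_i\mathcal M_i(\hat y,\varepsilon)$, and $R^*(\varepsilon)$ is its infimum over all classifiers.

A classifier is *linear* if it outputs $\arg\max_i f_i(x)$, where each $f_i$ is affine with gradient $w_i$ and ties follow a fixed order. It is a *reweighted Bayes classifier* if
$$
f_i(x)=\mu_i^\top x-\|\mu_i\|^2/2+\theta_i . \tag{3}
$$
This is the Bayes classifier for class weights $e^{\theta_i}$, and changing $\theta$ is also called logit adjustment [11]. We allow some classes to have weight zero. The classifier is then still linear, since a discarded class can be given the score of a retained class minus one.

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. We use three standard facts.

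- *Gaussian isoperimetry* [3, 17]: $P_i(A+B_r)\ge\Phi\{\Phi^{-1}(P_i(A))+r\}$.
- *Neyman–Pearson*: if $A$ and $A'$ are disjoint, then $\|\mu_i-\mu_j\|\ge\Phi^{-1}(P_i(A))+\Phi^{-1}(P_j(A'))$.
- The function $\bar\Phi$ is log-concave, and $e^{-2s^2}\le\bar\Phi(s)\le e^{-s^2/2}$ for $s\ge1$.

## 4 A lower bound for linear classifiers

### 4.1 Separating linear from nonlinear classifiers

**Theorem 4.1 (Linear classifiers lose an unbounded factor in the radius).** *Fix $0<\alpha<1/2$. For all sufficiently large $k$, there are a model (2) with at most $k$ classes and radii $\varepsilon,\rho>0$ with*
$$
\varepsilon/\rho\ge(\ln k)^{1/4}/(\ln\ln k)^{22}
$$
*such that:*

1. *Some classifier $\hat y$ has $\mathcal M_i(\hat y,\varepsilon)\le\exp\{-(\ln\ln k)^2/7\}$ for every class $i$.*
2. *Every linear classifier $\tilde y$ has $\max_i\mathcal M_i(\tilde y,\rho)>\alpha$ and $R(\tilde y,\rho)\ge(\ln k)^{-1/2}$.*

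This gives the lower bound in (1).

**The radius and the risk both suffer.** The best linear classifier faces a much weaker adversary. Its robust risk still exceeds $R^*(\varepsilon)$ by a factor larger than any fixed power of $\ln k$. Without an adversary, a linear classifier is exactly optimal for the same data.

**The classes are far apart.** In our model, the minimum distance between means divided by $\varepsilon$ tends to infinity. Each pair of classes is easy to separate robustly by a hyperplane. The difficulty is to obtain all these hyperplanes as differences of $k$ scores.

### 4.2 Proof of Theorem 4.1

We first describe the idea. Each class is a path in a tree, with signal slightly above $\tau$ at each vertex. The branching is so large that noise alone produces paths of height $\tau$. To keep a class from being confused with its children, each additional level must therefore be charged about $\tau+\rho$.

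For a linear classifier, these charges add up. Over $h$ levels they exceed the noise by $\rho h$, whereas a robust test between two classes $h$ levels apart needs an excess signal of only about $\sqrt h$. This suggests a conflict when $\rho\gg h^{-1/2}$. Most of the proof shows that no choice of weight vectors avoids the conflict.

#### 4.2.1 The model

Let $L$ be a large integer. All asymptotic notation in this section refers to $L\to\infty$, with constants depending only on $\alpha$. Set
$$
W=2^L,\qquad h=L^{12}W,\qquad m=L^{10}h,\qquad M=4m,
$$
$$
\varepsilon=L,\qquad \rho=\frac{L^5}{\sqrt h}=\frac{L^{10}}{\sqrt m},\qquad \gamma=\frac1{L\sqrt h},\qquad \tau=L^{25}\sqrt m,\qquad N=\lceil M^4e^{\tau^2/2}\rceil .
$$
For integers $i\ge0$, define a profile $c=c^{\mathrm f}+c^{\mathrm s}$ with a fast part and a slow part:
$$
c^{\mathrm f}(i)=\frac{L^{10}}{\sqrt{i+1}}\,\mathbf 1(i<W),\qquad c^{\mathrm s}(i)=\gamma\,\mathbf 1(i<m).
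$$
With $G=L^{11}$ and $C(n)=\sum_{i<n}c(i)$, we have
$$
\|c\|_2\le G,\qquad \|c^{\mathrm f}\|_1\le2L^4\sqrt h,\qquad C(n)\ge L^{3/2}\sqrt n\quad(1\le n\le M). \tag{4}
$$
The first two bounds follow by summation. For the third, there are three ranges.

- If $n\le W$, then $C(n)\ge L^{10}\sqrt n$.
- If $W<n\le m$, then $C(n)\ge L^4\sqrt h+\gamma n\ge2L^{3/2}\sqrt n$.
- If $m<n\le M$, then $C(n)\ge\gamma m\ge L^4\sqrt n/2$.

Take the complete $N$-ary tree of depth $M$, with one coordinate vector $e_v$ for each non-root vertex $v$. The classes are the root and all vertices at levels $2m,\dots,M$. If the class $v$ is reached from the root by the path $v_0,\dots,v_\ell=v$, set
$$
\mu_v=\sum_{s=1}^{\ell}\{\tau+c(\ell-s)\}\,e_{v_s},\qquad \pi_v=\frac1{(2m+2)N^\ell}.
$$
Thus the root has mean zero, and each of the $2m+2$ occupied levels has the same total probability.

The number $k_L$ of classes satisfies $\ln k_L\sim M\tau^2/2=2L^{50}m^2$, so $\ln k_{L+1}=O(\ln k_L)$. Given $k$, take the largest $L$ with $k_L\le k$. Then $\ln\ln k\sim(2\ln2)L$ and
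$$
\varepsilon/\rho=\sqrt m/L^9\asymp(\ln k)^{1/4}/L^{21.5}.
$$
This gives the required ratio of radii.

#### 4.2.2 A robust nonlinear classifier

Part 1 of the theorem follows from the next lemma.

**Lemma 4.2.** *Some classifier has $\mathcal M_v(\hat y,L)\le e^{-L^2/3}$ for every class $v$.*

*Proof.* Put $\bar\tau=\sqrt{2\ln N}$. Then $\bar\tau-\tau=O(L/\tau)$, so $(\bar\tau-\tau)\sqrt M\le1$. If $u$ is a descendant of $a$, $n\ge1$ levels below it, let $S_{a,u}(x)$ be the sum of the $n$ coordinates of $x$ on the path from $a$ to $u$, excluding $a$.

For a class $v$ at level $\ell$, let $F_v$ be the set of $x$ such that:

- $S_{v_s,v}(x-\mu_v)\ge-L\sqrt{\ell-s}$ for all $s<\ell$;
- $S_{v_s,u}(x-\mu_v)\le\bar\tau n+L\sqrt n$ for all $s\le\ell$, all $n\geq1$, and all descendants $u$ that are $n$ levels below $v_s$.

Since $N^n\bar\Phi(\bar\tau\sqrt n+L)\le e^{-L^2/2}$, a union bound gives $P_v(F_v^c)\le2M^2e^{-L^2/2}\le e^{-L^2/3}$.

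Let $u\ne v$ be classes with last common ancestor $a$. One of them, say $u$, lies $n\ge1$ levels below $a$. Then $S_{a,u}(\mu_v)=0$ and $S_{a,u}(\mu_u)=\tau n+C(n)$. The functional $S_{a,u}$ has norm $\sqrt n$, so (4) yields
$$
\operatorname{dist}(F_u,F_v)\ge C(n)/\sqrt n-2L-1>2L .
$$
The closed sets $F_v+B_L$ are therefore disjoint. Output $v$ on $F_v+B_L$, and output the root elsewhere. ∎

#### 4.2.3 Reduction to inequalities along one path

Fix a linear classifier $\tilde y$ with scores $f_v$ and gradients $w_v$. Choose $\beta\in(0,1]$ with $\bar\Phi(\beta)>\alpha$.

Given a path $\omega=(\omega_0,\dots,\omega_M)$ from the root to a leaf, write $e_s=e_{\omega_s}$ and $x(s)=\langle x,e_s\rangle$. Let $\Pi_\ell$ be the projection that sets the path coordinates $\ell+1,\dots,M$ to zero and keeps all other coordinates. Put
$$
x_\omega=\tau\sum_{s=1}^Me_s,\qquad c_\ell=\sum_{s=1}^\ell c(\ell-s)e_s ,
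$$
and define $c^{\mathrm f}_\ell$ and $c^{\mathrm s}_\ell$ in the same way. Let $Z_\ell$ be the set of $z\in\operatorname{span}(e_{\ell+1},\dots,e_M)$ with
$$
\sum_{s=\ell+1}^{t}\{\tau+z(s)\}^2\le(t-\ell)\tau^2\qquad(\ell<t\le M). \tag{5}
$$
The point $x_\omega+c_\ell+z$ agrees with $\mu_{\omega_\ell}$ except in the path coordinates $s>\ell$, where it equals $\tau+z(s)$.

Call $\omega$ *good for* the class $v=\omega_\ell$ if, for all $z\in Z_\ell$ and all classes $u$,
$$
(f_v-f_u)(x_\omega+c_\ell+z)\ge\rho\|w_v-w_u\|+\beta\|\Pi_\ell(w_v-w_u)\| . \tag{6}
$$

**Lemma 4.3 (Most paths are good).** *If $\mathcal M_v(\tilde y,\rho)\le\alpha$, then at most a fraction $M^{-2}$ of the paths through $v$ are not good for $v$.*

*Proof.* The set
$$
K=\{x:(f_v-f_u)(x)\ge\rho\|w_v-w_u\|\text{ for all }u\}
$$
contains $A_v(\tilde y,\rho)$, so $P_v(K)\ge1-\alpha$.

Suppose a fraction $\eta>0$ of the paths through $v$ are not good. For each such $\omega$, choose $z$ and $u$ violating (6). Let $Q_\omega$ be the Gaussian law with mean $x_\omega+c_\ell+z$ and independent coordinates, with variance $\tau^{-2}$ in the path coordinates $s>\ell$ and variance one elsewhere.

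Under $Q_\omega$, the variable $f_v-f_u-\rho\|w_v-w_u\|$ has standard deviation at least $\|\Pi_\ell(w_v-w_u)\|$. Its mean is less than $\beta$ times this quantity. It is therefore negative with probability at least $\bar\Phi(\beta)$. The average $Q$ of the laws $Q_\omega$ thus has $Q(K)\le1-\bar\Phi(\beta)$, and Cauchy–Schwarz gives
$$
\chi^2(Q\,\|\,P_v)\ge\{\bar\Phi(\beta)-\alpha\}^2 .
$$

We now bound this divergence from above. The density ratio of $\mathcal N(a,\tau^{-2})$ to $\mathcal N(0,1)$ is at most $\tau\exp\{a^2/(2(1-\tau^{-2}))\}$. Suppose $\omega$ and $\omega'$ share exactly $t$ vertices below $v$. Independence of the coordinates and (5) give
$$
\mathbb E_{P_v}\Big[\frac{dQ_\omega}{dP_v}\frac{dQ_{\omega'}}{dP_v}\Big]\le\big(e\tau e^{\tau^2/2}\big)^t .
$$
Indeed, each unshared coordinate contributes a factor one, and each shared coordinate contributes at most the supremum of its ratio under $Q_\omega$.

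For fixed $\omega$, at most a fraction $N^{-t}/\eta$ of the paths in the average share $t$ vertices with it below $v$. Since $\tau\le M$,
$$
\chi^2(Q\,\|\,P_v)\le\eta^{-1}\sum_{t\ge1}(e\tau/M^4)^t=O(\eta^{-1}M^{-3}).
$$
Hence $\eta=O(M^{-3})$. ∎

Suppose now that part 2 of the theorem fails for $\tilde y$, and draw $\omega$ uniformly. If $\max_v\mathcal M_v(\tilde y,\rho)\le\alpha$, then no class on $\omega$ has robust error above $\alpha$. If instead $R(\tilde y,\rho)<(\ln k)^{-1/2}$, the expected number of such classes is at most $(2m+2)R(\tilde y,\rho)/\alpha=o(1)$.

In either case, Lemma 4.3 and a union bound provide a path whose classes all have robust error at most $\alpha$, and which is good for each of them. Fix this path and index its classes by their levels. Move the origin to $x_\omega$ and subtract $f_0$ from all scores, so that $f_0\equiv0$. For all $\ell,j\in\{0\}\cup\{2m,\dots,M\}$ and $z\in Z_\ell$, we have
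$$
(f_\ell-f_j)(c_\ell+z)\ge\rho\|w_\ell-w_j\|+\beta\|\Pi_\ell(w_\ell-w_j)\| . \tag{7}
$$
Moreover $w_{2m}\ne0$, since otherwise one of the classes $0$ and $2m$ would never be predicted. Rescale so that $\|w_{2m}\|=1$. We will derive a contradiction from (7).

#### 4.2.4 Summing the inequalities around cycles

We begin with cycles of length two. Let $j<\ell$ and $\Delta=w_\ell-w_j$. Both $Z_j$ and $Z_\ell$ contain every vector supported on the path coordinates $s>\ell$ with entries in $[-2\tau,0]$. Add (7) for $(\ell,j)$ at $z$ to (7) for $(j,\ell)$ at $z'$, choosing $z(s)-z'(s)=-2\tau\operatorname{sign}\Delta(s)$ for $s>\ell$. This gives
$$
\beta\|\Pi_\ell\Delta\|+2\tau\sum_{s>\ell}|\Delta(s)|\le\langle\Delta,c_\ell-c_j\rangle\le2G\|\Delta\| .
$$
In particular,
$$
\beta\|\Delta\|\le\langle\Delta,c_\ell-c_j\rangle,\qquad \sum_{s>\ell}|\Delta(s)|\le\frac G\tau\|\Delta\| . \tag{8}
$$

For $2m\le t<M$, define the increment $\xi_t=w_{t+1}-w_t$ and the slack $\sigma_t=(f_t-f_{t+1})(c_t)$. By (7), (8) and $\rho\tau=L^{35}$,
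$$
\|\xi_t\|\le\frac{\sigma_t}\rho,\qquad \|\Pi_t\xi_t\|\le\frac{\sigma_t}\beta,\qquad \sum_{s>t+1}|\xi_t(s)|\le L^{-24}\sigma_t . \tag{9}
$$
Split $\{2m,\dots,M-1\}$ into $4L^{10}$ consecutive blocks of length $h/2$, numbered from zero. Let $\Psi_\nu$ be the sum of the slacks in block $\nu$. Long cycles force these sums to decay.

**Lemma 4.4 (The slacks decay geometrically).** *We have $\Psi_{\nu+1}\le\Psi_\nu/2$ for $0\le\nu\le4L^{10}-3$.*

*Proof.* Fix $a\ge2m$ with $b=a+h\le M$, and let $\Sigma=\sum_{t=a}^{b-1}\sigma_t$. By (7), $(f_b-f_a)(c_b)\ge0$. Telescoping this inequality gives
$$
\Sigma\le\sum_{t=a}^{b-1}\langle\xi_t,c_b-c_t\rangle . \tag{10}
$$
We bound the slow and fast contributions separately.

*The slow part.* The vector $c^{\mathrm s}_b-c^{\mathrm s}_t$ equals $\gamma$ on $t<s\le b$, equals $-\gamma$ on at most $h$ coordinates $s\le t$, and vanishes elsewhere. By (9), its contribution to (10) is at most
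$$
\gamma\big(\rho^{-1}+1+\sqrt h/\beta\big)\Sigma=O(1/L)\,\Sigma .
$$

*The fast part.* Put $\bar w_\ell=w_\ell-w_a$, and put $g_n=c^{\mathrm f}(n-1)-c^{\mathrm f}(n)\ge0$ for $1\le n\le W$. Then
$$
\sum_ng_n=L^{10},\qquad \sum_ng_n\sqrt n=\sum_{i<W}c^{\mathrm f}(i)\big(\sqrt{i+1}-\sqrt i\big)\le L^{11}. \tag{11}
$$
Also $c^{\mathrm f}_\ell-c^{\mathrm f}_{\ell-1}=\sum_ng_n(e_\ell-e_{\ell-n})$. Summation by parts therefore gives
$$
\sum_{t=a}^{b-1}\langle\xi_t,c^{\mathrm f}_b-c^{\mathrm f}_t\rangle=\sum_{n=1}^Wg_n\sum_{\ell=a+1}^b\{\bar w_\ell(\ell)-\bar w_\ell(\ell-n)\}. \tag{12}
$$

*Terms of (12) with $\ell-n>a$.* Fix $n$. For each such $\ell$, write $j=\ell-n-1\ge a$ and $\Delta=w_\ell-w_j$, so that $\bar w_\ell=\bar w_j+\Delta$. Since $\bar w_j=\sum_{t=a}^{j-1}\xi_t$, the last bound in (9) gives
$$
\sum_\ell\big\{|\bar w_j(\ell)|+|\bar w_j(j+1)|\big\}\le2L^{-24}\Sigma . \tag{13}
$$

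To handle $\Delta$, set $Q_n=L^{23}\sqrt n$, which is at most $L^{-13}\tau$, and
$$
z=Q_ne_\ell-(Q_n+2Q_n^2/\tau)\,e_{j+1}.
$$
The first nonzero entry of $z$ lies in $[-2\tau,0]$, and
$$
\sum_s\{2\tau z(s)+z(s)^2\}=Q_n^2\{-3+(1+2Q_n/\tau)^2\}\le0 .
$$
Hence $z\in Z_j$. Inequality (7) for $(j,\ell)$ implies $\langle\Delta,z\rangle\le(f_j-f_\ell)(c_j)$, and so
$$
\Delta(\ell)-\Delta(j+1)\le\frac{(f_j-f_\ell)(c_j)}{Q_n}+\frac{2Q_n}\tau|\Delta(j+1)| . \tag{14}
$$

We sum (14) over $\ell$. For $t\ge j$, the vector $c_t-c_j$ is supported on $s\le t$, so (9) yields
$$
(f_j-f_\ell)(c_j)=\sum_{t=j}^{\ell-1}\{\sigma_t+\langle\xi_t,c_t-c_j\rangle\}\le(1+2G/\beta)\sum_{t=j}^{\ell-1}\sigma_t .
$$
Each $t$ occurs for at most $n+1$ values of $\ell$, so these terms sum to at most $O(nG)\Sigma$. By (9) and $\sqrt W\le1/\rho$, we also have
$$
\sum_\ell|\Delta(j+1)|\le\sum_{t=a}^{b-1}\ \sum_{s=t+1-n}^{t+1}|\xi_t(s)|\le\Big(\frac1\rho+\frac{\sqrt n}\beta\Big)\Sigma=O(1/\rho)\,\Sigma .
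$$
The sum of (14) over $\ell$ is therefore at most
$$
O\Big(\frac{nG}{Q_n}+\frac{Q_n}{\rho\tau}\Big)\Sigma=O(L^{-12}\sqrt n)\,\Sigma .
$$
By (11) and (13), the terms with $\ell-n>a$ contribute at most $O(1/L)\Sigma$ to (12).

*Terms of (12) with $\ell-n\le a$.* These occur only for $\ell\le a+W$. By (9), the part involving $\bar w_\ell(\ell)$ is
$$
\sum_{\ell=a+1}^{a+W}c^{\mathrm f}(\ell-a-1)\{\xi_{\ell-1}(\ell)+\bar w_{\ell-1}(\ell)\}\le\sum_{i=0}^{W-1}\frac{c^{\mathrm f}(i)}\rho\sigma_{a+i}+L^{-14}\Sigma .
$$
The part involving $-\bar w_\ell(\ell-n)$ is
$$
\sum_{\ell=a+1}^b\langle\bar w_\ell,\Pi_a(c^{\mathrm f}_\ell-c^{\mathrm f}_{\ell-1})\rangle=\sum_{t=a}^{b-1}\langle\xi_t,\Pi_a(c^{\mathrm f}_b-c^{\mathrm f}_t)\rangle\le\frac G\beta\sum_{i=0}^{W-1}\sigma_{a+i},
$$
because $\Pi_ac^{\mathrm f}_t=0$ for $t\ge a+W$.

*Combining the bounds.* Absorbing the terms $O(1/L)\Sigma$ into the left side of (10) leaves
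$$
\sum_{t=a}^{a+h-1}\sigma_t\le2\sum_{i=0}^{W-1}\kappa_i\sigma_{a+i},\qquad \kappa_i=\frac{c^{\mathrm f}(i)}\rho+\frac G\beta . \tag{15}
$$
By (4), $\sum_i\kappa_i\le2h/L+GW/\beta=O(h/L)$.

Average (15) over the $h/4$ values of $a$ in the first half of block $\nu$. The sum on the left always includes block $\nu+1$. The indices on the right stay in block $\nu$, since $W\le h/4$. Hence $\Psi_{\nu+1}\le(8/h)(\sum_i\kappa_i)\Psi_\nu\le\Psi_\nu/2$. ∎

#### 4.2.5 Comparing with the root

Lemma 4.4 shows that the weight vectors soon stop changing. We finish by showing that they must keep changing in order to separate the deeper classes from the root.

For $\ell\ge2m$, inequality (7) gives $f_\ell(c_\ell)\ge0\ge f_\ell(z)$ for all $z\in Z_0$. Thus $\langle w_\ell,z\rangle\le G\|w_\ell\|$. For $s>m$, both vectors
$$
z=\tau\Big(\pm e_s-\frac2m\sum_{i=1}^me_i\Big)
$$
belong to $Z_0$. Indeed, each of the first $m$ coordinates lowers the left side of (5), by $(4-4/m)\tau^2$ in total, and coordinate $s$ raises it by at most $3\tau^2$. It follows that
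$$
|w_\ell(s)|\le\Big(\frac2{\sqrt m}+\frac G\tau\Big)\|w_\ell\|\le\frac{3\|w_\ell\|}{\sqrt m}\qquad(m<s\le M). \tag{16}
$$

Now set $a=2m+L^2h$. For $2m\le\ell\le a$, the vector $c_\ell-c_{2m}$ is supported on $s>m$. Its $\ell_1$ norm is at most $4L^4\sqrt h+2\gamma L^2h\le5\sqrt m/L$. By (8) and (16),
$$
\beta\|w_\ell-w_{2m}\|\le\frac{15}L(\|w_\ell\|+1).
$$
Hence $\|w_\ell\|=1+O(1/L)$ throughout this range.

Since $(f_{t+1}-f_t)(c_{t+1})\ge0$, we have $\sigma_t\le\langle\xi_t,c_{t+1}-c_t\rangle\le2G\|\xi_t\|$. Therefore $\Psi_0=O(hG)$. Put $b=a+m$. Level $a$ starts block $2L^2$, so Lemma 4.4 and (9) give
$$
\|w_b-w_a\|\le\rho^{-1}2^{1-2L^2}\Psi_0\le e^{-L^2}.
$$
In particular, $\|w_b\|=1+o(1)$.

However, $c_b$ is supported on $s>a$. Applying (8) with $j=0$, first to $w_b$ and then to $w_a$, yields
$$
\beta\|w_b\|\le\langle w_b,c_b\rangle\le G\|w_b-w_a\|+G\sum_{s>a}|w_a(s)|\le Ge^{-L^2}+\frac{G^2}\tau\|w_a\|=o(1).
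$$
This contradiction proves Theorem 4.1. ∎

## 5 Upper bounds for linear classifiers

### 5.1 Domination by reweighted Bayes classifiers

The exponent $1/4$ in Theorem 4.1 cannot be increased.

**Theorem 5.1 (Class-by-class domination).** *Consider the model (2), any classifier $\hat y$ and any $\varepsilon>0$. Let $\rho=\varepsilon/\{21(\ln k)^{1/4}\}$. There is a reweighted Bayes classifier $\tilde y$ with*
$$
\mathcal M_i(\tilde y,\rho)\le20\,\mathcal M_i(\hat y,\varepsilon)\qquad\text{for all }i .
$$
*For every class with $\mathcal M_i(\hat y,\varepsilon)<1/20$, the factor 20 can be replaced by 3.*

**Reweighting attains the best exponent.** The classifier keeps the Bayes weight vectors and changes only the biases, as the two-class solution of [8] does. By Theorem 4.1, also optimizing the weight vectors improves the worst-case radius by at most a power of $\ln\ln k$.

**The guarantee holds for all proportions at once.** The classifier does not depend on $\pi$. Hence $R(\tilde y,\rho)\le20R(\hat y,\varepsilon)$ for every choice of class proportions.

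### 5.2 Proof of Theorem 5.1

We first show how to charge the errors of a classifier with flat boundaries to those of an arbitrary classifier. We then choose the biases by a fixed-point argument.

#### 5.2.1 A translation inequality

Write $d_{ij}=\|\mu_i-\mu_j\|$ and $u_{ij}=(\mu_j-\mu_i)/d_{ij}$. Given a set $I$ of classes, a radius $\rho$ and thresholds $t_{ij}\in[-\infty,\infty]$, define
$$
H_{ij}=\{x:u_{ij}^\top(x-\mu_i)\ge t_{ij}-\rho\},\qquad E_i=P_i\Big(\bigcup_{j\in I\setminus\{i\}}H_{ij}\Big).
$$
Suppose a classifier outputs $i$ whenever $u_{ij}^\top(x-\mu_i)<t_{ij}$ for all $j\in I\setminus\{i\}$. Then its robust error on class $i$ at radius $\rho$ is at most $E_i$.

For $0<\lambda<1/\sqrt2$, put $C_\lambda=\lceil(1-2\lambda^2)^{-1}\rceil\geq 2$.

**Lemma 5.2 (Translation inequality).** *Let $J\subseteq I$, $r>0$, and $q_i>0$ for $i\in I$. Suppose that for all $i\in J$ and $j\in I\setminus\{i\}$ there is a vector $v_{ij}$ with $\|v_{ij}\|\le2\lambda r$ and*
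$$
q_ip_i(x)\le q_jp_j(x+v_{ij})\qquad(x\in H_{ij}). \tag{17}
$$
*Then every classifier $\hat y$ satisfies*
$$
\sum_{i\in J}q_iE_i\le\sum_{i\in J}q_i\mathcal M_i(\hat y,r)+(C_\lambda-1)\sum_{j\in I}q_j\mathcal M_j(\hat y,r).
$$

*Proof.* Let $A_i=A_i(\hat y,r)$. By (17),
$$
q_iE_i\le q_iP_i(A_i^c)+\sum_{j\ne i}q_iP_i(A_i\cap H_{ij})\le q_iP_i(A_i^c)+\sum_{j\ne i}q_jP_j(A_i+v_{ij}).
$$
Fix $j$. The sets $A_i+v_{ij}$ avoid $A_j$, because $\|v_{ij}\|\le2r$. If a point lies in $n\ge2$ of them, the corresponding vectors $v_{ij}$ are pairwise more than $2r$ apart. Summing over these vectors,
$$
2n(n-1)r^2<\sum_{i<i'}\|v_{ij}-v_{i'j}\|^2\le n\sum_i\|v_{ij}\|^2\le4\lambda^2r^2n^2 .
$$
Thus $n\le C_\lambda-1$, and so $\sum_{i\in J\setminus\{j\}}P_j(A_i+v_{ij})\le(C_\lambda-1)P_j(A_j^c)$. Summing over $j$ finishes the proof. ∎

#### 5.2.2 Choosing the biases

Retain the classes $I=\{i:\mathcal M_i(\hat y,\varepsilon)<1/20\}$. The claim is trivial for the others. If $|I|\le1$, a constant classifier suffices, so assume $|I|\ge2$.

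Set $r=\varepsilon/2$ and $K=4\sqrt{\ln k}$. Our choice of $\rho$ ensures that
$$
\rho\big(1+\sqrt{K/2}\big)\le r/4 . \tag{18}
$$
For $i\in I$, let $\delta_i=\mathcal M_i(\hat y,r)$ and $s_i=\bar\Phi^{-1}(3\delta_i)$. We have $\delta_i>0$, since another retained class is predicted on a set of positive measure.

Let $z_0=\bar\Phi^{-1}(1/20)>1$. As $A_i(\hat y,r)\supseteq A_i(\hat y,\varepsilon)+B_r$, isoperimetry and log-concavity give
$$
\delta_i\le\bar\Phi(z_0+r)\le\frac{\bar\Phi(z_0)}{\bar\Phi(1)}\bar\Phi(1+r)\le\frac13\bar\Phi(1+r).
$$
Thus $1+r\le s_i<\infty$.

The classifier (3) with biases $\theta\in\mathbb R^I$ has thresholds $t_{ij}=d_{ij}/2+(\theta_i-\theta_j)/d_{ij}$. They satisfy
$$
t_{ij}+t_{ji}=d_{ij},\qquad t_{ij}^2-t_{ji}^2=2(\theta_i-\theta_j). \tag{19}
$$
Choose $\Theta>K^2\max_is_i^2/2$. Consider the map that sends $\theta$ to the projection of $(\theta_i+E_i(\theta)-3\delta_i)_{i\in I}$ onto $[0,\Theta]^I$. It is continuous, so Brouwer's theorem gives a fixed point. At that point,
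$$
\theta_i<\Theta\ \Rightarrow\ E_i\le3\delta_i,\qquad\qquad \theta_i>0\ \Rightarrow\ E_i\ge3\delta_i . \tag{20}
$$
Since $\delta_i\le\mathcal M_i(\hat y,\varepsilon)$, the theorem follows once we show that no bias equals $\Theta$.

We first bound the thresholds. If $\theta_i<\Theta$, then $\bar\Phi(t_{ij})\le E_i\le3\delta_i$. If $\theta_i=\Theta$, then $t_{ij}\ge d_{ij}/2$, and $d_{ij}\ge s_i+s_j$ by Neyman–Pearson. Hence
$$
t_{ij}\ge1+r\ \text{ always},\qquad t_{ij}\ge s_i\ \text{ if }\theta_i<\Theta . \tag{21}
$$

#### 5.2.3 Excluding a bias at the upper limit

Suppose some bias equals $\Theta$. Then $\theta_*=\max_j(\theta_j-K^2s_j^2/2)$ is positive. Let $J=\{i\in I:\theta_i\ge\theta_*\}$, and define
$$
T_i=\sqrt{2(\theta_i-\theta_*)_+},\qquad U_i=\sqrt{2(\theta_*-\theta_i)_+},\qquad q_i=\exp(T_i^2/2-rT_i/4).
$$
We have $T_i\le Ks_i$ for all $i$, with equality for some $i_*\in J$.

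We verify (17) with $v_{ij}=ru_{ij}$. Writing $t=u_{ij}^\top(x-\mu_i)$,
$$
\ln\frac{p_i(x)}{p_j(x+ru_{ij})}=\frac{(t+r-d_{ij})^2-t^2}2 .
$$
This decreases in $t$, because $d_{ij}>r$. On $H_{ij}$, it is therefore at most
$$
\theta_j-\theta_i+\rho t_{ij}-(r-\rho)t_{ji}+r(r/2-\rho)\le\theta_j-\theta_i+\rho t_{ij}-rt_{ji}/2,
$$
where we used (19) and $t_{ji}\ge r$. For $i\in J$, we have $2(\theta_i-\theta_j)=T_i^2-T_j^2+U_j^2$. It thus suffices to show that
$$
\rho t_{ij}\le\frac r2t_{ji}+\frac r4(T_i-T_j)+\frac{U_j^2}2 . \tag{22}
$$

*Case 1: $\theta_i\le\theta_j$.* Here $U_j=0$ and $t_{ij}\le t_{ji}$. By (19), $T_j-T_i\le(T_j^2-T_i^2)^{1/2}\le t_{ji}$. The right side of (22) is at least $rt_{ji}/4$, which is at least $\rho t_{ij}$.

*Case 2: $\theta_i>\theta_j$.* Here $\theta_j<\Theta$, so $T_j\le Ks_j\le Kt_{ji}$ by (21). Put $V=T_i-T_j\ge0$. By (19), $t_{ij}^2=t_{ji}^2+V^2+2T_jV+U_j^2$, and hence
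$$
t_{ij}\le t_{ji}+V+\sqrt{2Kt_{ji}V}+U_j\le\big(1+\sqrt{K/2}\big)(t_{ji}+V)+U_j .
$$
Now (22) follows from (18) and $\rho U_j\le U_j^2/2+\rho^2/2\le U_j^2/2+rt_{ji}/4$.

We may therefore apply Lemma 5.2 with $\lambda=1/2$, for which $C_\lambda=2$. By (20), $E_i\ge3\delta_i$ on $J$. Outside $J$, we have $q_j=1$ and $\delta_j<1/20$. Thus
$$
3\sum_{i\in J}q_i\delta_i\le2\sum_{i\in J}q_i\delta_i+\frac k{20},
$$
and in particular $q_{i_*}\delta_{i_*}\le k/20$. On the other hand, with $s=s_{i_*}\ge1+r$,
$$
q_{i_*}\delta_{i_*}=\frac{\bar\Phi(s)}3e^{K^2s^2/2-rKs/4}\ge\frac13e^{s^2(K^2/2-K/4-2)}\ge\frac13e^{K^2/16}=\frac k3,
$$
where we used $K\ge4\sqrt{\ln2}>3$. This contradiction proves Theorem 5.1. ∎

### 5.3 Balanced classes and pairwise classifiers

Lemma 5.2 also shows which features of Theorem 4.1 are necessary. For a radius $\rho$ and a pair with $d_{ij}>2\rho$, take the optimal two-class threshold of [8, Theorem 4.1]:
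$$
t_{ij}=\frac{d_{ij}}2+\frac{\ln(\pi_i/\pi_j)}{d_{ij}-2\rho}.
$$
If $d_{ij}\le2\rho$, let $t_{ij}$ be $+\infty$, $d_{ij}/2$ or $-\infty$, according as $\pi_i$ is larger than, equal to or smaller than $\pi_j$.

The *pairwise classifier* $\hat y_{\mathrm{pair}}$ outputs $i$ if $u_{ij}^\top(x-\mu_i)<t_{ij}$ for all $j\ne i$. At most one class qualifies, and if none does, it outputs the Bayes label. For balanced classes this is the Bayes classifier itself, for every $\rho$.

**Proposition 5.3 (A constant loss for pairwise classifiers).** *Let $0<\lambda<1/\sqrt2$ and $\rho=\lambda\varepsilon$. In every model (2),*
$$
R(\hat y_{\mathrm{pair}},\rho)\le C_\lambda R^*(\varepsilon).
$$
*In particular, for balanced classes the Bayes classifier satisfies $R(\hat y_{\mathrm{Bay}},\varepsilon/2)\le2R^*(\varepsilon)$ for all $\varepsilon>0$.*

*Proof.* Apply Lemma 5.2 with $I=J$ the set of all classes, $q=\pi$, $r=\varepsilon$ and $v_{ij}=\min(2\rho,d_{ij})u_{ij}$. We check (17). If $d_{ij}>2\rho$ and $t=u_{ij}^\top(x-\mu_i)\ge t_{ij}-\rho$, then
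$$
\ln\frac{p_i(x)}{p_j(x+v_{ij})}=(d_{ij}-2\rho)\Big(\frac{d_{ij}}2-\rho-t\Big)\le\ln\frac{\pi_j}{\pi_i}.
$$
If $d_{ij}\le2\rho$, then $p_j(x+v_{ij})=p_i(x)$, and $H_{ij}$ is empty unless $\pi_i\le\pi_j$. Taking the infimum over $\hat y$ in the lemma gives the claim. ∎

The separation of robust risks in Theorem 4.1 therefore requires both class imbalance and the restriction to one score per class.

## 6 Conclusion

The optimality of linear classifiers for two Gaussian classes extends to $k$ classes at a worst-case cost of $(\ln k)^{1/4+o(1)}$ in the perturbation radius, when errors are compared up to a constant factor. Reweighting the Bayes classifier attains this exponent, and no choice of linear classifier improves it. For the robust risk, the cost is bounded when the classes are balanced.

Three questions remain. The bounds in (1) differ by a power of $\ln\ln k$, which we have not optimized. Our construction is asymptotic and has dimension comparable to its number of classes, so the dependence on dimension is open. Finally, the gap in Theorem 4.1 is a constant for the worst class but only multiplicative for the average risk. We do not know whether a constant additive gap in the average risk can persist at an unbounded ratio of radii.
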